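\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\rho}{\varrho}
\newcommand{\Arch}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}_{n,d,q,B}}
\newcommand{\act}[1]{R_\rho(#1)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\title{A sharp cubic rate in the number of neurons for approximations with ReLU networks in $W^{s,p}$ norms}
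\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many neurons a ReLU network of unrestricted depth needs to approximate a ball of $W^{n,q}((0,1)^d)$ to accuracy $\eps$ in $W^{s,p}$. Here $n\in\N$, $0\le s\le1$, $1\le p,q\le\infty$, and $n-s>d\max\{0,1/q-1/p\}$. The answer is of order $\eps^{-d/(3(n-s))}$, with no logarithmic factor. The exponent is one third of that obtained by G\"uhring, Kutyniok, and Petersen, while the known super-convergence theorems give one half. More generally, for weights in $[-1,1]$ and $L\le N\le M\le N^2$, a budget of $L$ layers, $M$ weights, and $N$ neurons suffices, up to constant factors, if and only if $ML\log(2N/L)\gtrsim\eps^{-d/(n-s)}$. For arbitrary real weights this condition remains necessary up to a logarithmic factor. It follows that networks of fixed width with skip connections converge at the exact rate $L^{-3(n-s)/d}$, whereas those without skip connections cannot beat $L^{-2(n-s)/d}$.
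\end{abstract}

\section{Introduction}
When a neural network is used to solve a partial differential equation, or is trained on derivative data, its error has to be controlled in a Sobolev norm. G\"uhring, Kutyniok, and Petersen \cite{GKP} bounded the size of a ReLU network that achieves such control, extending the uniform estimates of Yarotsky \cite{Y17}. Their theorem bounds three quantities: the numbers of layers, weights, and neurons. Their lower bound concerns only the weights.

In this work we ask how far the three upper bounds can be lowered, separately and together. We first review what is known and then describe our results.

\subsection{Layers, weights, and neurons}
Consider the approximation of a ball of $W^{n,p}((0,1)^d)$ to accuracy $\eps$ in $W^{s,p}$, where $n\ge2$ and $0\le s\le1$, and abbreviate
\[
K_\eps:=\eps^{-d/(n-s)}.
\]
By \cite[Theorem~4.1]{GKP}, an architecture with $O(\log K_\eps)$ layers and $O(K_\eps\log K_\eps)$ weights and neurons is sufficient. This architecture has \emph{skip connections}, meaning that a layer may read all earlier layers. For \emph{standard} architectures, which have none, \cite[Corollary~4.2]{GKP} loses a further logarithm. By \cite[Theorem~4.3]{GKP}, at least $cK_\eps^{1/2}$ weights are necessary if $p=\infty$ and $s\in\{0,1\}$.

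The exponent $1/2$ has turned out to be the correct one for weights, a phenomenon called super-convergence. For $s=0$ this is due to Yarotsky \cite{Y18} and Yarotsky and Zhevnerchuk \cite{YZ}, who also found the trade-off between weights and depth up to logarithms. Siegel \cite{Siegel} proved the exact rate $L^{-2n/d}$ in $L^p$ for standard networks of sufficiently large fixed width and depth $L$, whenever the Sobolev ball is compact in $L^p$. For width $W$ and depth $L$, the rate is $(WL)^{-2n/d}$ up to logarithms \cite{SYZ,LSYZ,Yang}. Nagler \cite{Nagler} recently obtained the optimal order in terms of width and depth for H\"older balls and bounded weights. In first-order Sobolev norms the rate $(WL)^{-2(n-1)/d}$ is known, again up to logarithms \cite{HY,YYX}.

A network of width $W$ and depth $L$ has about $N=WL$ neurons. These theorems therefore give about $K_\eps^{1/2}$ neurons, and they are essentially optimal among standard networks with layers of equal width. To our knowledge, no smaller exponent for the number of neurons has been obtained, even for $s=0$.

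\subsection{Our contribution}
We treat balls of $W^{n,q}$ for all $n\in\N$, $0\le s\le1$, and $1\le p,q\le\infty$ with $n-s>d\max\{0,1/q-1/p\}$. This contains the setting of \cite{GKP}. In this range we prove the following.
\begin{itemize}
\item The least number of neurons is of order $K_\eps^{1/3}$. It is attained by a single standard architecture with weights in $[-1,1]$. The lower bound allows skip connections, arbitrary real weights, and an architecture that depends on the target.
\item For weights in $[-1,1]$ and $L\le N\le M\le N^2$, a budget of $L$ layers, $M$ weights, and $N$ neurons suffices, up to constant factors, exactly when
\[
ML\log_2(2N/L)\gtrsim K_\eps .
\]
For arbitrary real weights, $M\min\{N,L\log_2(2N)\}\gtrsim K_\eps$ is necessary.
\item At every fixed width, including width one, networks with skip connections have the exact rate $L^{-3(n-s)/d}$. Standard networks of fixed width cannot beat $L^{-2(n-s)/d}$.
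\end{itemize}
The table compares \cite{GKP} with three budgets that our results provide. Constant factors are omitted.
\begin{center}
\begin{tabular}{l|ccc}
 & layers & weights & neurons\\ \hline
\cite[Theorem~4.1]{GKP} & $\log K_\eps$ & $K_\eps\log K_\eps$ & $K_\eps\log K_\eps$\\
same depth & $\log K_\eps$ & $K_\eps/\log^2K_\eps$ & $K_\eps^{1/2}/\log K_\eps$\\
fewest neurons & $K_\eps^{1/3}$ & $K_\eps^{2/3}$ & $K_\eps^{1/3}$\\
fewest weights & $K_\eps^{1/2}$ & $K_\eps^{1/2}$ & $K_\eps^{1/2}$
\end{tabular}
\end{center}
Since $MN\gtrsim K_\eps$ is necessary, weights and neurons cannot be minimized at the same time.

The exponent three arises as follows. A few layers of width $N$ hold a table of $N^2$ real numbers and can retrieve any one of them. A chain of $N$ layers of bounded width can then read $N$ bits of the retrieved number. The neuron counts of the two parts add, while their capacities multiply to $N^3$ bits.

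Both devices are known. Quadratic storage in a few layers appears in \cite{Huang,YSJ,SYZ}, and bit extraction comes from \cite{BMM,BHLM}. The constructions in \cite{Y18,YZ} use a narrow decoder but do not economize on the neurons of the table. Those in \cite{SYZ,LSYZ,Yang} use quadratic storage but give the decoder the full width. The gain here comes from a wide table followed by a narrow decoder. To avoid logarithmic losses we adapt the multilevel quantization and sparse coding of \cite{Siegel,Yang}, and we use B-splines to control derivatives. The lower bounds rest on known methods for counting sign patterns \cite{GJ,BMM,BHLM}, which we carry over to all the norms above.

\subsection{Outline}
Section~\ref{sec:nn} defines networks and the operations that we use on them, and Section~\ref{sec:sob} fixes the function spaces. The results are stated in Section~\ref{sec:main} and discussed in Section~\ref{sec:disc}. Appendix~\ref{app:splines} reduces a Sobolev function to finitely many integer vectors. The upper and lower bounds are proved in Appendices~\ref{app:upper} and~\ref{app:lower}.

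\subsection{Notation}
Throughout, $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$, $\Omega=(0,1)^d$, and $\rho(x)=\max\{0,x\}$. The indicator of a statement $P$ is $\one[P]$. We write $X\lesssim Y$ if $X\le CY$, where $C$ depends at most on $d,n,p,q,s,B$ unless we say otherwise. We write $X\asymp Y$ if $X\lesssim Y\lesssim X$. Statement numbers in \cite{GKP} refer to the arXiv version.

\section{Neural networks}\label{sec:nn}
We work with the model of \cite[Section~2]{GKP}.

\begin{definition}
A \emph{network} with $L$ layers of sizes $N_1,\dots,N_L$ and input dimension $N_0$ is a list $\Phi=((A_l,b_l))_{l=1}^L$, where $A_l\in\R^{N_l\times(N_0+\dots+N_{l-1})}$ and $b_l\in\R^{N_l}$. Its \emph{realization} $\act\Phi$ sends $x_0$ to $x_L$, where
\[
x_l=\rho\big(A_l(x_0,\dots,x_{l-1})+b_l\big)\quad(1\le l<L),\qquad x_L=A_L(x_0,\dots,x_{L-1})+b_L .
\]
The network has $N_0+\dots+N_L$ \emph{neurons}. Its \emph{weights} are the nonzero entries of all $A_l$ and $b_l$, and its \emph{width} is the largest of $N_1,\dots,N_{L-1}$. It is \emph{standard} if each $A_l$ acts only on $x_{l-1}$. We call it \emph{normalized} if all weights lie in $[-1,1]$.

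An \emph{architecture} $\Arch$ prescribes the layer sizes and the entries that are allowed to be nonzero. Its numbers of layers, allowed entries, and neurons are $L(\Arch)$, $M(\Arch)$, and $N(\Arch)$.
\end{definition}

A network with $N$ neurons has at most $N$ layers and $N^2$ weights. A scalar-valued network on $\R^d$ with $M$ weights has at most $M+d+1$ neurons once we delete the hidden neurons without outgoing weights and any empty layers. This motivates the next definition.

\begin{definition}
A triple $(L,M,N)\in\N^3$ is \emph{admissible} if $L\le N\le M\le N^2$.
\end{definition}

For $1\le L\le N$ we have
\begin{equation}\label{eq:LN}
\log_2(2N)\le L\log_2(2N/L)\le 2N .
\end{equation}
The first inequality holds at $L=1$ and $L=N$, and the middle term is concave in $L$. The second follows from $\log_2x\le x$.

\subsection{Concatenation and parallelization}
We need a version of the calculus of \cite{GKP} that preserves both standard form and normalization. Part (iii) lets us add networks of different depths without padding each of them.

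\begin{lemma}\label{lem:calc}
For $i=1,\dots,m$, let $\Phi^i$ be a normalized network having a standard architecture with $L_i$ layers, $M_i$ weights, and $N_i$ neurons. Put $L=\max_iL_i$. Each of the following maps is realized by a normalized network with a standard architecture that depends only on the given architectures. All implied constants are absolute.
\begin{enumerate}[(i)]
\item The composition of the $\act{\Phi^i}$, if the dimensions match, with $\sum L_i$ layers, $O(\sum M_i)$ weights, and $O(\sum N_i)$ neurons.
\item The tuple $(\act{\Phi^i})_{i=1}^m$, for a common input and output dimensions at most $D$, with $L$ layers, $O(\sum M_i+mDL)$ weights, and $O(\sum N_i+mDL)$ neurons.
\item The sum of the $\act{\Phi^i}$, for a common input and scalar outputs, with $L+1$ layers, $O(\sum M_i+m+L)$ weights, and $O(\sum N_i+L)$ neurons.
\end{enumerate}
\end{lemma}

\begin{proof}
An output $y$ can be replaced by the two hidden neurons $\rho(y)$ and $\rho(-y)$, whose difference is $y$. In (i), the next network reads this difference. Only first and last layers change, and each weight is used at most four times. In (ii), we run the networks side by side and copy such pairs forward to layer $L$. In (iii), we also run them side by side and replace all outputs by pairs. To each layer $l\le L$ we add one pair $\rho(\pm\sigma_l)$, where $\sigma_l$ is the sum of the outputs with $L_i<l$. It is computed from $\sigma_{l-1}$ and the outputs with $L_i=l-1$, using weights $\pm1$. The last layer returns $\sigma_{L+1}$.
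\end{proof}

\subsection{Normalized networks}
Large weights can be exchanged for additional layers, as in \cite{EPGB}. The additional size depends on the number of outputs and not on the width.

\begin{lemma}\label{lem:norm}
Let $\kappa\ge2$ be an integer, and let $\Phi$ have a standard architecture $\Arch$ with $D$ outputs. Suppose that the weights of layer $l$ have modulus at most $\kappa^{t_l}$, where $t_l\in\N_0$, and put $\tau=\sum_lt_l$. Then $\act\Phi$ is realized by a normalized network with a standard architecture depending only on $\Arch,\kappa,\tau$. It has $L(\Arch)+2\tau$ layers, $O(M(\Arch)+D\kappa\tau)$ weights, and $O(N(\Arch)+D\kappa\tau)$ neurons, with absolute constants.
\end{lemma}

\begin{proof}
Divide $A_l$ by $\kappa^{t_l}$ and $b_l$ by $\kappa^{t_1+\dots+t_l}$. By positive homogeneity, the resulting normalized network realizes $\kappa^{-\tau}\act\Phi$. The map $y\mapsto\kappa y=\sum_{i=1}^\kappa(\rho(y)-\rho(-y))$ on $\R^D$ has a normalized two-layer network with $O(D\kappa)$ weights and neurons. Append $\tau$ copies of it by Lemma~\ref{lem:calc}(i).
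\end{proof}

\section{Sobolev spaces}\label{sec:sob}
For $n\in\N_0$ and $1\le p\le\infty$, we use the usual Sobolev space $W^{n,p}=W^{n,p}(\Omega)$. For $0<s<1$ and $p<\infty$, the space $W^{s,p}$ carries the Sobolev--Slobodeckij norm
\[
\norm u_{W^{s,p}}^p=\norm u_{L^p}^p+\int_\Omega\int_\Omega\frac{|u(x)-u(y)|^p}{|x-y|^{sp+d}}\,dx\,dy ,
\]
and $W^{s,\infty}$ is the H\"older space of order $s$. We will use the interpolation inequality
\begin{equation}\label{eq:interp}
\norm u_{W^{s,p}}\lesssim\norm u_{L^p}^{1-s}\norm u_{W^{1,p}}^s\qquad(0\le s\le1,\ 1\le p\le\infty);
\end{equation}
see \cite[Corollary~A.5 and Theorem~B.14]{GKP}. In particular, $\norm u_{W^{s,p}}\lesssim\norm u_{W^{1,\infty}}$.

\section{Optimal approximations with ReLU networks in Sobolev type norms}\label{sec:main}
For the rest of the paper we fix
\begin{equation}\label{eq:standing}
d,n\in\N,\quad 1\le p,q\le\infty,\quad B>0,\quad 0\le s\le1,\qquad\text{with}\quad n-s>d\max\Big\{0,\frac1q-\frac1p\Big\}.
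\end{equation}
The target class is $\F:=\{f\in W^{n,q}:\norm f_{W^{n,q}}\le B\}$. By the Sobolev embedding theorem it is bounded in $W^{s,p}$. All networks in this section have $d$ inputs and one output.

\subsection{Upper complexity bounds}

\begin{theorem}\label{thm:upper}
Assume \eqref{eq:standing}. There is a constant $c=c(d,n,p,q,s,B)\ge1$ with the following property.

For every admissible triple $(L,M,N)$ there is a standard architecture $\Arch$ with
\[
L(\Arch)\le cL,\qquad M(\Arch)\le cM,\qquad N(\Arch)\le cN,
\]
such that for every $f\in\F$ some normalized network $\Phi^f$ with architecture $\Arch$ satisfies
\[
\norm{\act{\Phi^f}-f}_{W^{s,p}}\le c\,\big(ML\log_2(2N/L)\big)^{-(n-s)/d}.
\]
\end{theorem}

The choice $L=N=\ceil{(c/\eps)^{d/(3(n-s))}}$ and $M=N^2$ gives the cubic rate.

\begin{corollary}\label{cor:cubic}
Assume \eqref{eq:standing}. For every $\eps\in(0,1/2)$ there is a standard architecture $\Arch_\eps$ whose normalized networks approximate every $f\in\F$ to accuracy $\eps$ in $W^{s,p}$, with
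\begin{enumerate}[(i)]
\item $L(\Arch_\eps)\lesssim\eps^{-d/(3(n-s))}$;
\item $M(\Arch_\eps)\lesssim\eps^{-2d/(3(n-s))}$;
\item $N(\Arch_\eps)\lesssim\eps^{-d/(3(n-s))}$.
\end{enumerate}
\end{corollary}

\subsection{Lower complexity bounds}
In the next theorem the networks may have skip connections, and their architecture may depend on $f$.

\begin{theorem}\label{thm:lower}
Assume \eqref{eq:standing}. There is a constant $c'=c'(d,n,p,q,s,B)>0$ with the following property.

Let $\eps>0$ and let $(L,M,N)$ be admissible. Suppose that for every $f\in\F$ there is a network $\Phi^f$ with at most $L$ layers, $M$ weights, and $N$ neurons such that $\norm{\act{\Phi^f}-f}_{W^{s,p}}\le\eps$. Then
\begin{enumerate}[(i)]
\item $MN\ge c'\eps^{-d/(n-s)}$;
\item $ML\log_2(2N)\ge c'\eps^{-d/(n-s)}$;
\item $ML\log_2(2N/L)\ge c'\eps^{-d/(n-s)}$, provided that all $\Phi^f$ are normalized.
\end{enumerate}
\end{theorem}

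By (iii), Theorem~\ref{thm:upper} is sharp for normalized networks at every admissible triple. By (i) and (ii), it is sharp for arbitrary real weights when $L\asymp N$, and when $L\le N^{1-\vartheta}$ for a fixed $\vartheta>0$. Taking $(L,M,N)=(N,N^2,N)$ in (i) shows that the number of neurons in Corollary~\ref{cor:cubic} has the optimal order.

\subsection{Exact rates and skip connections}
For a class $\mathcal C$ of networks, let
\[
E(\mathcal C):=\sup_{f\in\F}\ \inf_{\Phi\in\mathcal C}\norm{\act\Phi-f}_{W^{s,p}}.
\]

\begin{corollary}\label{cor:MN}
Assume \eqref{eq:standing}, and let $M\ge1$ and $N\ge d+1$ be integers. The class $\mathcal C$ of all networks with at most $M$ weights and $N$ neurons satisfies
\[
E(\mathcal C)\asymp\min\{M^2,\,MN,\,N^3\}^{-(n-s)/d}.
\]
The same holds for the subclass of normalized standard networks.
\end{corollary}

\begin{proof}
If $\min\{M,N\}<c$, the zero network gives the upper bound. Otherwise, apply Theorem~\ref{thm:upper} with $L'=N'=\floor{\min\{M,N\}/c}$ and $M'=\min\{\floor{M/c},N'^2\}$. For the lower bound, delete unused neurons and apply Theorem~\ref{thm:lower}(i) with $L'=N'=\min\{N,M+d+1\}$ and $M'=\min\{M+d+1,N'^2\}$. Both triples are admissible and satisfy $M'N'\asymp\min\{M^2,MN,N^3\}$.
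\end{proof}

Thus skip connections do not change the rate for given numbers of weights and neurons. For given width and depth they change it by a power of the depth.

\begin{corollary}\label{cor:skip}
Assume \eqref{eq:standing}. Let $\mathcal C_{W,L}$ be the class of normalized networks of width at most $W$ with at most $L$ layers, and let $\mathcal C^{\rm st}_{W,L}$ consist of its standard members. There is $L_0=L_0(d,n,p,q,s,B)$ such that for all integers $W\ge1$ and $L\ge L_0$,
\[
E(\mathcal C_{W,L})\asymp\big(W^2L^3\log_2(2W)\big)^{-(n-s)/d},\qquad
E(\mathcal C^{\rm st}_{W,L})\gtrsim\big(W^2L^2\log_2(2W)\big)^{-(n-s)/d}.
\]
If arbitrary real weights are allowed, the two errors are $\asymp L^{-3(n-s)/d}$ and $\gtrsim L^{-2(n-s)/d}$, respectively, with constants that also depend on $W$.
\end{corollary}

\begin{proof}
Let $L\ge2c$ and $L'=\floor{L/(2c)}$. Apply Theorem~\ref{thm:upper} to $(L',(WL')^2,WL')$. With skip connections, a hidden layer of size $N_l$ can be split into $\ceil{N_l/W}$ consecutive layers of size at most $W$ without changing any weight. The result has at most $cWL'/W+cL'\le L$ layers, which proves the upper bounds.

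Conversely, a network of width at most $W$ with at most $L$ layers has at most $N:=(d+1)WL$ neurons. It has at most $N^2$ weights, and at most $NW$ if it is standard. Apply parts (iii) and (i) of Theorem~\ref{thm:lower} to $(L,N^2,N)$ and $(L,NW,N)$.
\end{proof}

\section{Discussion and future work}\label{sec:disc}
We close with some consequences and limitations of these results.
\begin{itemize}
\item \emph{The shape of optimal networks.} A standard network with $N$ neurons and width $W$ has $O(NW)$ weights. By Theorem~\ref{thm:lower}, standard networks that attain the cubic rate must therefore have width $\gtrsim N$ and depth $\gtrsim N/\log N$. If they are normalized, their depth is $\gtrsim N$. This explains why the rate cannot be seen in standard networks with layers of equal width.
\item \emph{VC-dimension.} Proposition~\ref{prop:store} with $S=T$, $\lambda=1$, and $w=Q$ gives an architecture with $O(w)$ neurons that shatters $\floor{w^3/4}$ points. The upper bound $O(MN)$ for the VC-dimension \cite{BHLM} is therefore attained with $M\asymp N^2$.
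\item \emph{Precision of the weights.} The weights of Theorem~\ref{thm:upper} are bounded, unlike those in \cite{GKP}. However, they depend discontinuously on $f$, and in Corollary~\ref{cor:cubic} a table entry carries up to $O(N)$ bits. The theorem describes expressive power and makes no claim about training or finite-precision arithmetic.
\item \emph{Open cases.} For unbounded weights and depths with $L=o(N)$ but $L=N^{1-o(1)}$, our necessary and sufficient conditions differ by a factor that is at most logarithmic in $N$. We do not know whether Theorem~\ref{thm:lower}(iii) holds without normalization. We also do not treat equality in \eqref{eq:standing} or the dependence of the constants on $d$.
\end{itemize}

\appendix

\section{Spline expansions}\label{app:splines}
B-spline expansions were used for ReLU approximation in \cite{Suzuki}. Let $r=n+1$, and let
\begin{equation}\label{eq:bspline}
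\beta(y)=\frac1{n!}\sum_{l=0}^r(-1)^l\binom rl\rho(y-l)^n
\end{equation}
be the cardinal B-spline of order $r$. It is Lipschitz, vanishes outside $(0,r)$, and satisfies $\beta(y)=\beta(r-y)$. For $j\in\N_0$ put
\[
\Lambda_j=\{1-r,\dots,2^j-1\}^d,\qquad T_j=|\Lambda_j|,\qquad\phi_{j,k}(x)=\prod_{i=1}^d\beta(2^jx_i-k_i).
\]
Then $2^{jd}\le T_j\le r^d2^{jd}$. For $a\in\R^{\Lambda_j}$ we write $P_ja=\sum_{k\in\Lambda_j}a_k\phi_{j,k}$.

We use the following classical facts; see \cite[Section~4]{DP}. The spline spaces $\Sigma_j=P_j\R^{\Lambda_j}$ on $\Omega$ are nested, and for $1\le q<\infty$,
\begin{equation}\label{eq:DP}
\dist_{L^q}(f,\Sigma_j)\lesssim2^{-jn}\norm f_{W^{n,q}},\qquad\norm a_{\ell^q}\lesssim2^{jd/q}\norm{P_ja}_{L^q}.
\end{equation}

\begin{lemma}\label{lem:spline}
\begin{enumerate}[(i)]
\item If $q<\infty$, there is a constant $C_0$ such that every $f\in\F$ has an expansion $f=\sum_{j\ge0}P_jc_j$ in $L^q$ with $\norm{c_j}_{\ell^q}\le C_02^{-jn+jd/q}$.
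\item We have $\norm{P_ja}_{W^{s,p}}\lesssim2^{js-jd/p}\norm a_{\ell^p}$ for all $a\in\R^{\Lambda_j}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $f_j\in\Sigma_j$ be a best $L^q$ approximation of $f$, set $f_{-1}=0$, and apply \eqref{eq:DP} to $P_jc_j=f_j-f_{j-1}$. For (ii), note that at most $r^d$ of the $\phi_{j,k}$ are nonzero at any point. Each has support of measure $O(2^{-jd})$, values $O(1)$, and gradient $O(2^j)$. This proves the cases $s=0,1$, and \eqref{eq:interp} gives the others.
\end{proof}

We next round the coefficients, following the allocation principle of \cite{Siegel}. The amount of information decays geometrically on both sides of a chosen level $J$.

\begin{lemma}\label{lem:quant}
Assume \eqref{eq:standing}. There are constants $\eta\in(0,1]$ and $C\ge1$ such that for every $J\in\N_0$ there exist an integer $J^*\in[J,CJ]$ and numbers $S_j\in\N$, $\delta_j>0$ for $0\le j\le J^*$ with the following properties.
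\begin{enumerate}[(i)]
\item We have $S_j,T_j,\delta_j\le2^{C(J+1)}$, and
\[
\min\{S_j,T_j\}\le C2^{Jd-\eta|j-J|},\qquad|\log_2(S_j/T_j)|\le C(1+|j-J|).
\]
\item For every $f\in\F$ there are $a_j\in\Z^{\Lambda_j}$ with $\norm{a_j}_{\ell^1}\le S_j$ and
\[
\Big\lVert f-\sum_{j=0}^{J^*}\delta_jP_ja_j\Big\rVert_{W^{s,p}}\le C2^{-J(n-s)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\Omega$ is bounded, we may decrease $q$ at the cost of a constant factor in $B$. We can thus assume that $q\le p$ and $q<\infty$, with \eqref{eq:standing} still valid. Choose $\eta\in(0,1]$ with
\begin{equation}\label{eq:eta}
(d+\eta)(1/q-1/p)<n-s .
\end{equation}
Take $c_j$ from Lemma~\ref{lem:spline}(i), put
\[
\delta_j=\begin{cases}C_02^{-Jn-(J-j)},&j\le J,\\ C_02^{-jn+(j-J)(d+\eta)/q},&j>J,\end{cases}
\]
and obtain $a_j$ by rounding each entry of $c_j/\delta_j$ toward zero.

\textbf{Step 1 (Size of the integer vectors):} For $j\le J$, H\"older's inequality gives
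\[
\norm{a_j}_{\ell^1}\le T_j^{1-1/q}\norm{c_j}_{\ell^q}/\delta_j\le T_j2^{(n+1)(J-j)}=:S_j .
\]
For $j>J$, we use that the entries are integers:
\[
\norm{a_j}_{\ell^1}\le\norm{a_j}_{\ell^q}^q\le2^{Jd-\eta(j-J)}.
\]
Hence $a_j=0$ for $j>J^*:=J+\floor{Jd/\eta}$. For $J<j\le J^*$ we set $S_j=\ceil{2^{Jd-\eta(j-J)}}$. Property (i) follows from these formulas and $T_j\asymp2^{jd}$.

\textbf{Step 2 (Rounding error):} The entries of $e_j=c_j-\delta_ja_j$ satisfy $|e_{j,k}|\le\min\{\delta_j,|c_{j,k}|\}$. By Lemma~\ref{lem:spline}(ii), for $j\le J$,
\[
\norm{P_je_j}_{W^{s,p}}\lesssim2^{js}\delta_j\lesssim2^{-J(n-s)}2^{-(J-j)},
\]
and for $j>J$,
\[
\norm{P_je_j}_{W^{s,p}}\lesssim2^{js-jd/p}\delta_j^{1-q/p}\norm{c_j}_{\ell^q}^{q/p}\lesssim2^{-j(n-s)}2^{(j-J)(d+\eta)(1/q-1/p)}.
\]
By \eqref{eq:eta}, these bounds sum to $O(2^{-J(n-s)})$. So $\sum_jP_je_j$ converges in $W^{s,p}$. Its limit agrees with its $L^q$ limit $f-\sum_{j\le J^*}\delta_jP_ja_j$, which proves (ii).
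\end{proof}

\section{Upper bounds for approximations}\label{app:upper}
We first store an integer vector in a network (Proposition~\ref{prop:store}). We then turn the stored vector into a spline (Proposition~\ref{prop:level}) and sum over the levels. Throughout this appendix, $\lambda\in\N$ and $\kappa=2^\lambda$. The decoder reads $\lambda$ bits at a time. For the cubic rate alone, $\lambda=1$ is enough.

\subsection{Storing integer vectors}
In the next statement, the table has $w^2$ entries and the decoder performs $Q$ rounds.

\begin{proposition}\label{prop:store}
Let $t,w,Q,S,T\in\N$ and $b=1+\ceil{|\log_2(S/T)|}$. Suppose that
\begin{equation}\label{eq:capacity}
S,T\le\kappa^t\qquad\text{and}\qquad w^2Q\lambda\ge4b\min\{S,T\}.
\end{equation}
Then there is a standard architecture $\Arch$ with one input and one output that satisfies, with absolute constants,
\begin{equation}\label{eq:cost}
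\begin{aligned}
L(\Arch)&\lesssim Q(1+b/\lambda)+t,\\
M(\Arch)&\lesssim w^2+\kappa^2b^2Q+\kappa t,\\
N(\Arch)&\lesssim w+\kappa^2b^2Q+\kappa t,
\end{aligned}
\end{equation}
and has the following property. For every $a\in\N_0^T$ with $\norm a_{\ell^1}\le S$, some normalized network $\Phi_a$ with architecture $\Arch$ satisfies $\act{\Phi_a}(x)=a_x$ for $x=1,\dots,T$.
\end{proposition}

\begin{proof}
It suffices to compute $A(x)=a_1+\dots+a_x$ for $x\in\{0,\dots,T\}$, because two copies then give $a_x=A(x)-A(x-1)$. We use the function $\theta(y)=\rho(y+1)-\rho(y)$, which equals $1$ for $y\ge0$ and $0$ for $y\le-1$.

\textbf{Step 1 (Encoding):} A \emph{move} is a pair $(g,v)\in\{0,\dots,2^b-1\}^2$. It advances the current position by $g$ and then deposits the amount $v$. Start at position $0$ and visit the support of $a$ from left to right. With $G=2^{b-1}$, cross each gap of length $\ell$ by $\ceil{\ell/G}$ moves $(g,0)$, and deposit each nonzero $a_x$ by $\ceil{a_x/G}$ moves $(0,v)$. The support has at most $\min\{S,T\}$ points, and $G\ge\max\{S,T\}/\min\{S,T\}$. So the number of moves is at most
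\[
2\min\{S,T\}+(S+T)/G\le4\min\{S,T\}.
\]
Put $\mu=\ceil{\lambda/b}$. By \eqref{eq:capacity}, we can append moves $(0,0)$ until there are exactly $w^2Q\mu$ moves. If $y_m$ is the position after the $m$-th move $(g_m,v_m)$, then $A(x)=\sum_mv_m\one[y_m\le x]$.

Cut the list into $w^2$ consecutive \emph{words}, indexed lexicographically by $(i,j)\in\{1,\dots,w\}^2$. Each word consists of $Q$ blocks of $\mu$ moves. Let $Y_{ij}\in\{0,\dots,T\}$ be the position and $H_{ij}\in\{0,\dots,S\}$ the total deposit just before word $(i,j)$. The $Y_{ij}$ are nondecreasing, and $Y_{11}=0$.

Given $x$, let $(i_*,j_*)$ be the last word with $Y_{ij}\le x$. All moves in earlier words have $y_m\le x$, and all moves in later words have $y_m>x$. Therefore
\begin{equation}\label{eq:word}
A(x)=H_{i_*j_*}+\sum_{m\text{ in word }(i_*,j_*)}v_m\one[y_m\le x].
\end{equation}

A block is described by $2b\mu$ bits. Pad these with zeros to form $\nu=\ceil{2b\mu/\lambda}\le3+2b/\lambda$ digits in $\{0,\dots,\kappa-1\}$. A word with digits $\sigma_1,\dots,\sigma_{Q\nu}$ receives the code
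\begin{equation}\label{eq:code}
z_{ij}=\sum_{l=1}^{Q\nu}2\sigma_l(2\kappa)^{-l}\in[0,1).
\end{equation}
As in \cite{SS}, the unused digits leave gaps, so that the code can be read with moderate slopes.

\textbf{Step 2 (The table):} For $1\le i,j\le w$ define
\[
e_i=\theta(x-Y_{i1})-\theta(x-Y_{i+1,1}),\qquad
e'_j=\theta\Big(x-\sum_ie_iY_{ij}\Big)-\theta\Big(x-\sum_ie_iY_{i,j+1}\Big),
\]
omitting the second term when $i=w$ or $j=w$, respectively. All arguments are integers. By monotonicity of the $Y_{ij}$, we get $e_i=\one[i=i_*]$ and $e'_j=\one[j=j_*]$. For each of the three arrays $X\in\{Y,H,z\}$ we have $0\le X_{ij}\le\kappa^t$, and so
\begin{equation}\label{eq:lookup}
X_{i_*j_*}=\sum_{j=1}^w\rho\Big(\sum_{i=1}^we_iX_{ij}-\kappa^t(1-e'_j)\Big).
\end{equation}
Four hidden layers compute, in turn, the neurons in $\theta(x-Y_{i1})$, the $e_i$, the neurons in the definition of the $e_j'$, and the summands of \eqref{eq:lookup}. They copy $x$ and the $e_i$ forward as needed. The output layer returns the state
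\[
(z,u,H)=(z_{i_*j_*},\ x-Y_{i_*j_*},\ H_{i_*j_*}).
\]
This standard network has $O(w)$ neurons and $O(w^2)$ weights of modulus at most $\kappa^t$. We allow all entries that depend on $a$ to be nonzero, so its architecture is independent of $a$. Since there are only three outputs, Lemma~\ref{lem:norm} gives a normalized version with $O(t)$ layers, $O(w^2+\kappa t)$ weights, and $O(w+\kappa t)$ neurons.

\textbf{Step 3 (One round of the decoder):} Let $z$ be a code of the form \eqref{eq:code} with first digit $\sigma$. Then $2\kappa z=2\sigma+z'$, where $z'\in[0,1)$ is the code of the remaining digits. Hence
\[
\theta(2\kappa z-2k)=\one[\sigma\ge k]\qquad(k=1,\dots,\kappa-1).
\]
Each of the $\lambda$ bits of $\sigma$ is a linear combination of these indicators with coefficients in $\{-1,0,1\}$, and $z'=2\kappa z-2\sum_k\one[\sigma\ge k]$. Two hidden layers with $O(\kappa\lambda)$ weights of modulus at most $2\kappa$ thus extract the bits of $\sigma$ and replace $z$ by $z'$.

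Do this $\nu$ times, copying forward $\rho(\pm u)$, $H$, and the at most $\nu\lambda$ bits already extracted. One further layer assembles the next block of moves, which we relabel $(g_1,v_1),\dots,(g_\mu,v_\mu)$. Two more layers compute
\[
\chi_m=\theta(u-g_1-\dots-g_m)\qquad\text{and}\qquad v_m\chi_m=\rho\big(v_m-2^b(1-\chi_m)\big).
\]
The round returns the remaining code, $u-\sum_mg_m$, and $H+\sum_mv_m\chi_m$.

A round has $O(\nu)$ layers and $O(\nu\kappa\lambda+\nu^2\lambda+b\mu+\mu^2)$ weights and neurons. The latter is $O(\kappa^2b^2)$, because $\nu\le5b$ and $\mu\le\lambda\le\kappa$. The weights are bounded by $\kappa^2$ in the first $2\nu$ layers and by $2^b\le\kappa^\nu$ in the last four. Lemma~\ref{lem:norm} applies with $\tau=O(\nu)$ and three outputs, so the same size bounds hold for a normalized version.

\textbf{Step 4 (Conclusion):} Compose the table with $Q$ rounds. At the start of each round, $u$ is the integer $x$ minus the current position. Thus $\chi_m$ indicates whether the corresponding move ends at a position at most $x$. By \eqref{eq:word}, the final value of $H$ is $A(x)$. Lemma~\ref{lem:calc} gives \eqref{eq:cost}.
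\end{proof}

\subsection{Sawtooth functions and products}
The next lemma is essentially known. The construction is due to \cite{Telgarsky,Y17}, with versions of larger width in \cite{LSYZ} and derivative estimates in \cite{SZ,GKP,HY}. We include a proof because we need normalized networks.

\begin{lemma}\label{lem:prod}
Let $t\in\N$ and $m\ge2$. The following functions are realized by normalized standard networks with $O(t)$ layers and $O(\kappa t)$ weights and neurons. The constants depend only on $m$.
\begin{enumerate}[(i)]
\item A function $\Delta_t$ with $\Delta_t(x)=\dist(\kappa^tx,2\Z)$ for $x\in[0,1]$.
\item A function $\Pi_t:\R^m\to\R$ that vanishes whenever one of its arguments vanishes, such that $\Pi_t(u)-u_1\cdots u_m$ has supremum norm and Lipschitz constant $O(\kappa^{-t})$ on $[0,1]^m$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $[0,1]$, the function $\Delta_l$ is the $l$-fold iterate of $\Delta_1$, and we let $\Delta_0$ be the identity. Let $\omega(x)=x(1-x)$, and let $\omega_l$ be its piecewise linear interpolant with mesh $\kappa^{-l}$. Inspection of one mesh interval shows that $\omega-\omega_l=\kappa^{-2l}\omega\circ\Delta_l$. Hence $\omega_{l+1}-\omega_l=\kappa^{-2l}\omega_1\circ\Delta_l$, and
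\[
\mathrm{sq}(x):=x-\sum_{l=0}^{t-1}\kappa^{-2l}\omega_1(\Delta_l(x))
\]
is the interpolant of $x^2$ with mesh $\kappa^{-t}$. In particular, $\mathrm{sq}(x)-x^2$ is $\kappa^{-t}$-Lipschitz on $[0,1]$.

On $[0,1]$, both $\Delta_1$ and $\omega_1$ are linear combinations of $\rho(x-k/\kappa)$, $0\le k<\kappa$, with coefficients of modulus at most $2\kappa$. By Lemma~\ref{lem:norm}, each map $(y,\sigma)\mapsto(\Delta_1(y),\sigma-\kappa^{-2l}\omega_1(y))$ has a normalized standard network with $O(1)$ layers and $O(\kappa)$ weights and neurons. Composing $t$ of them gives $\Delta_t$ and $\mathrm{sq}$. The networks extend these functions to $\R$.

Now set
\[
\widetilde\times(u,v)=2\big(\mathrm{sq}((u+v)/2)-\mathrm{sq}(u/2)-\mathrm{sq}(v/2)\big).
\]
Since $\mathrm{sq}(0)=0$, this vanishes on both coordinate axes of $\R^2$. On $[0,1]^2$, the error $e(u,v)=\widetilde\times(u,v)-uv$ is $O(\kappa^{-t})$-Lipschitz. By convexity of $\mathrm{sq}$, the function $\widetilde\times$ is nondecreasing in each variable on $[0,1]^2$. Moreover, $\widetilde\times(1,1)=1$ because $1/2$ is a node. So $\widetilde\times$ maps $[0,1]^2$ into $[0,1]$.

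Define $\pi_1=u_1$, $\pi_{i+1}=\widetilde\times(\pi_i,u_{i+1})$, and $\Pi_t=\pi_m$. The identity
\[
\pi_{i+1}-u_1\cdots u_{i+1}=e(\pi_i,u_{i+1})+u_{i+1}(\pi_i-u_1\cdots u_i)
\]
gives the error bounds by induction, and Lemma~\ref{lem:calc} gives the size bounds.
\end{proof}

\subsection{Realizing one level}
We have no control of the network of Proposition~\ref{prop:store} at non-integer inputs. The next construction multiplies it by an exact zero wherever such inputs can occur.

\begin{proposition}\label{prop:level}
Let $j\in\N_0$, let the assumptions of Proposition~\ref{prop:store} hold with $T=T_j$, and let $0<\delta\le\kappa^t$. There is a standard architecture with $d$ inputs and one output that satisfies \eqref{eq:cost}, with constants depending on $d$ and $n$, and has the following property. For every $a\in\Z^{\Lambda_j}$ with $\norm a_{\ell^1}\le S$, some normalized network $\Phi$ with this architecture satisfies
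\[
\norm{\act\Phi-\delta P_ja}_{W^{1,\infty}}\lesssim\kappa^{-t}.
\]
\end{proposition}

\begin{proof}
We treat the positive and negative parts of $a$ separately, and likewise the $(2r)^d$ residue classes of $k$ modulo $2r$. So we may assume that $a\ge0$ and that $a$ is supported on $\Gamma=\{k\in\Lambda_j:k\equiv\gamma\bmod 2r\}$ for a fixed $\gamma\in\{0,\dots,2r-1\}^d$. The open cubes $I_k=2^{-j}(k+(0,r)^d)$, $k\in\Gamma$, are disjoint, and $\phi_{j,k}$ vanishes outside $I_k$.

\textbf{Step 1 (Index and local coordinates):} Let $Z(y)=\dist(y,2r\Z)$. For $-4r\le y\le2^j$ we have
\[
Z(y)=r\,\Delta_{4t}\Big(\frac{y+4r}{r\kappa^{4t}}\Big),
\]
where the argument lies in $[0,1]$ because $\kappa^{4t}\ge8T_j\ge8\cdot2^j$. For $x\in\Omega$ and $1\le i\le d$ define
\[
k_i(x)=2^jx_i-Z(2^jx_i-\gamma_i),\qquad v_i(x)=r/2-Z(2^jx_i-\gamma_i-r/2).
\]
If $x\in I_k$ with $k\in\Gamma$, then $k(x)=k$ and $v_i(x)=\min\{2^jx_i-k_i,\ r-(2^jx_i-k_i)\}$. By symmetry of $\beta$, it follows that $\prod_i\beta(v_i(x))=\phi_{j,k}(x)$.

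Conversely, suppose that $v_i(x)>0$ for all $i$. Then $2^jx\in k+(0,r)^d$ for some $k\equiv\gamma$, and $x\in\Omega$ forces $k\in\Lambda_j$. Thus at every point of $\Omega$ outside the cubes $I_k$, $k\in\Gamma$, some $v_i$ is nonpositive.

\textbf{Step 2 (The network):} The affine map $\iota(k)=1+\sum_{i=1}^d(k_i+r-1)(2^j+r-1)^{i-1}$ enumerates $\Lambda_j$ by $1,\dots,T_j$. Let $\Phi_a$ be the network of Proposition~\ref{prop:store} for this enumeration, and put $G(x)=\act{\Phi_a}(\iota(k(x)))$. By Step~1, $G=a_k$ on $I_k\cap\Omega$ and
\[
P_ja(x)=G(x)\prod_{i=1}^d\beta(v_i(x))\qquad(x\in\Omega).
\]
Inserting \eqref{eq:bspline}, we write $\delta P_ja$ as a linear combination, with coefficients $O(\delta S)$, of the products
\[
\frac{G(x)}S\prod_{i=1}^d\Big(\frac{\rho(v_i(x)-l_i)}r\Big)^n,\qquad l\in\{0,\dots,r\}^d .
\]
Each has $1+dn$ factors. We obtain $\act\Phi$ by replacing each product by $\Pi_{4t}$ applied to its factors.

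This function is assembled from a bounded number of pieces with bounded input and output dimensions. The pieces are copies of $\Phi_a$, networks from Lemma~\ref{lem:prod}, single ReLUs, and affine maps with coefficients $O(\kappa^{2t})$. By Lemma~\ref{lem:norm}, each such affine map costs $O(t)$ layers and $O(\kappa t)$ weights and neurons. Lemma~\ref{lem:calc} now gives \eqref{eq:cost}. Only the weights of $\Phi_a$ depend on $a$.

\textbf{Step 3 (The error):} On $I_k\cap\Omega$ all factors take values in $[0,1]$. The first is constant there, and the others are $2^j$-Lipschitz. By Lemma~\ref{lem:prod}(ii), the error and its gradient are therefore
\[
O(\delta S2^j\kappa^{-4t})=O(\kappa^{-t})
\]
almost everywhere on $I_k\cap\Omega$. Outside these cubes every product has a vanishing factor. There both $\act\Phi$ and $P_ja$ vanish, whatever the value of $G$. The error is Lipschitz on $\Omega$ and the cube boundaries are null sets, so the $W^{1,\infty}$ bound follows.
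\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Step 1 (Parameters):} Put
\[
K=ML\log_2(2N/L),\qquad\lambda=\big\lceil\tfrac14\log_2(2N/L)\big\rceil,\qquad\kappa=2^\lambda .
\]
Then $1\le K\le2N^3$, $K\le4ML\lambda$, and $\kappa^2\le6\sqrt{N/L}$. Let $J$ be the largest integer with $2^{Jd}\le K$, and take $J^*,S_j,\delta_j$ from Lemma~\ref{lem:quant}. Note that $J^*+1\lesssim\log_2(2N)$.

Let $t\in\N$ be minimal such that $\kappa^t$ is at least $(J^*+1)K^{(n-s)/d}$ and at least all $S_j,T_j,\delta_j$ with $j\le J^*$. These numbers are bounded by a fixed power of $2N$. By \eqref{eq:LN},
\begin{equation}\label{eq:t}
t\lesssim1+\frac{\log_2(2N)}\lambda\lesssim\min\{L,\log_2(2N)\}.
\end{equation}
For $0\le j\le J^*$, write $i_j=|j-J|$ and set
\[
b_j=1+\ceil{|\log_2(S_j/T_j)|},\qquad Q_j=\ceil{L2^{-\eta i_j/2}},\qquad
w_j=\Big\lceil\Big(\frac{4b_j\min\{S_j,T_j\}}{Q_j\lambda}\Big)^{1/2}\Big\rceil .
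\]
Then \eqref{eq:capacity} holds at every level. By Lemma~\ref{lem:quant}(i) and the choice of $t$,
\begin{equation}\label{eq:bw}
b_j\lesssim1+i_j,\qquad b_j\le1+\lambda t,\qquad w_j^2\lesssim1+M(1+i_j)2^{-\eta i_j/2}.
\end{equation}
Let $\Arch$ be the sum, in the sense of Lemma~\ref{lem:calc}(iii), of the $J^*+1$ architectures from Proposition~\ref{prop:level}. It does not depend on $f$.

\textbf{Step 2 (Complexity):} By \eqref{eq:t} and \eqref{eq:bw}, the depth at level $j$ is bounded by a constant times
\[
Q_j(1+b_j/\lambda)+t\le L2^{-\eta i_j/2}(1+b_j)+(1+b_j/\lambda)+t\lesssim L .
\]
Each value of $i_j$ occurs at most twice. Using admissibility, we obtain
\begin{align*}
\sum_jw_j^2&\lesssim M+\log_2(2N)\lesssim M,\\
\sum_jw_j&\lesssim\sqrt M+\log_2(2N)\lesssim N,\\
\sum_j(\kappa^2b_j^2Q_j+\kappa t)&\lesssim\kappa^2\big(L+\log_2^3(2N)\big)\lesssim\sqrt{NL}+\sqrt N\log_2^3(2N)\lesssim N .
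\end{align*}
Hence $L(\Arch)\lesssim L$, $M(\Arch)\lesssim M$, and $N(\Arch)\lesssim N$.

\textbf{Step 3 (Accuracy):} Given $f$, take the vectors $a_j$ from Lemma~\ref{lem:quant}(ii) and add the corresponding networks from Proposition~\ref{prop:level}. The resulting normalized network $\Phi^f$ has architecture $\Arch$, and
\[
\norm{\act{\Phi^f}-f}_{W^{s,p}}\lesssim2^{-J(n-s)}+(J^*+1)\kappa^{-t}\lesssim K^{-(n-s)/d}.\qedhere
\]
\end{proof}

\section{Lower bounds for approximations}\label{app:lower}
As in \cite[Appendix~D]{GKP}, we test a network through differences of its values. We take the two points at a distance comparable to the grid size, which lets us treat fractional $s$. To treat $p<\infty$ we average over their positions, as is done with single points in \cite{Siegel}.

\begin{lemma}\label{lem:osc}
Let $m\in\N$ and $h=1/m$. Every $u\in W^{s,p}$ satisfies
\[
h^d\sum_{k\in\{0,\dots,m-1\}^d}\int_\Omega\int_\Omega|u(h(k+\xi))-u(h(k+\zeta))|\,d\xi\,d\zeta\lesssim h^s\norm u_{W^{s,p}}.
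\]
\end{lemma}

\begin{proof}
The case $p=\infty$ is immediate. For $p<\infty$, put $\Omega_k=h(k+\Omega)$. By Jensen's inequality, the $p$-th power of the left side is at most
\[
h^{-d}\sum_k\int_{\Omega_k}\int_{\Omega_k}|u(x)-u(y)|^p\,dx\,dy .
\]
This is $O(h^{sp}\norm u_{W^{s,p}}^p)$. For $s=0$ use the triangle inequality, for $0<s<1$ use $|x-y|\le\sqrt d\,h$, and for $s=1$ use the Poincar\'e inequality on each $\Omega_k$.
\end{proof}

We also need the following form of Warren's theorem; see \cite[Theorem~8.3]{AB} and \cite{BHLM}.

\begin{lemma}\label{lem:warren}
Let $\pi_1,\dots,\pi_P$ be real polynomials of degree at most $D\ge1$ in $M\le P$ variables. As $w$ ranges over $\R^M$, the vector $(\one[\pi_i(w)>0])_{i=1}^P$ takes at most $2(2ePD/M)^M$ values.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix $\psi\in C_c^\infty(\Omega)$ and open cubes $U,V\subset\Omega$ with $\psi=1$ on $U$ and $\psi=0$ on $V$. Let $c_1>0$ be a small constant, chosen in Step~1, and put $m=\floor{(c_1/\eps)^{1/(n-s)}}$. If $m=0$, then $\eps^{-d/(n-s)}\lesssim1$ and there is nothing to prove. Otherwise, set $h=1/m$ and $K=m^d$. Then
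\[
\eps\le c_1h^{n-s}\qquad\text{and}\qquad K\gtrsim\eps^{-d/(n-s)}.
\]
It suffices to bound $K$ by a constant times each of the three left sides in the theorem. We may therefore assume that $K\ge M$.

\textbf{Step 1 (Many comparison vectors):} For $\sigma\in\{-1,1\}^K$, indexed by $k\in\{0,\dots,m-1\}^d$, let
\[
f_\sigma(x)=\mu\sum_k\sigma_k\psi(x/h-k),\qquad\mu=c_0h^n .
\]
The supports are disjoint, so $f_\sigma\in\F$ for a sufficiently small constant $c_0>0$. Let $g_\sigma=\act{\Phi^{f_\sigma}}$ and $u_\sigma=g_\sigma-f_\sigma$.

For $(\xi,\zeta)\in U\times V$, put $x_k=h(k+\xi)$ and $y_k=h(k+\zeta)$, so that $f_\sigma(x_k)-f_\sigma(y_k)=\mu\sigma_k$. Call $k$ \emph{bad for $\sigma$} if $|u_\sigma(x_k)-u_\sigma(y_k)|\ge\mu/2$. By Lemma~\ref{lem:osc} and Markov's inequality, the proportion of bad indices, averaged over $U\times V$, is $O(h^s\eps/\mu)=O(c_1/c_0)$ for every $\sigma$. Choose $c_1$ so that this is at most $1/8$.

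We can then fix one pair $(\xi,\zeta)$ for which the proportion of bad indices, averaged over $\sigma$, is at most $1/8$. At least half of all $\sigma$ have at most $K/4$ bad indices. At every index that is not bad,
\begin{equation}\label{eq:margin}
\sigma_k\big(g_\sigma(x_k)-g_\sigma(y_k)\big)>\mu/2 .
\end{equation}

Call $(\one[g(x_k)>g(y_k)])_k$ the \emph{comparison vector} of a function $g$. Let $\mathcal G$ be any family that contains, for each $\sigma$, a function within uniform distance $\mu/8$ of $g_\sigma$ on $\Omega$. Let $\Pi$ be the number of comparison vectors of its members. By \eqref{eq:margin}, the Hamming balls of radius $K/4$ around these vectors cover at least half of $\{0,1\}^K$. By Hoeffding's inequality, each such ball has at most $2^Ke^{-K/8}$ elements. Thus
\begin{equation}\label{eq:many}
K\le8\ln(2\Pi).
\end{equation}

\textbf{Step 2 (Counting architectures):} There are at most $2^N$ choices of layer sizes and, for each of them, at most $(N^2+1)^M$ choices of positions for at most $M$ weights. Since $N\le M$, the logarithm of the number of architectures is $O(M\log_2(2N))$. By \eqref{eq:LN}, this is bounded by a constant times each of the three left sides in the theorem. For each architecture, we regard its weights as a point of $\R^M$.

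\textbf{Step 3 (Proof of (i)):} Let $\mathcal G$ consist of all realizations within the given budget. We follow \cite{GJ}. Fix an architecture and order its hidden neurons by layers. At a fixed input, prescribe which of the earlier neurons are active. The argument of the next neuron is then a polynomial of degree at most $L$ in the weights. Over all hidden neurons and all prescriptions, this gives fewer than $2^N$ polynomials for each of the $2K$ points. Likewise, each difference $g(x_k)-g(y_k)$ is one of at most $4^N$ polynomials of degree at most $L$.

Knowing which of these at most $3K4^N$ polynomials are positive determines the active neurons one after another, and hence the comparison vector. By Lemma~\ref{lem:warren}, each architecture yields at most $2(6eKL4^N/M)^M$ comparison vectors. Step~2 and \eqref{eq:many} give
\[
K/M\lesssim N+\ln(K/M),
\]
and therefore $K\lesssim MN$.

\textbf{Step 4 (Proof of (ii)):} For the same family, we count one layer at a time, as in \cite{BMM,BHLM}. Fix the activity of all neurons in the first $l-1$ layers at all $2K$ points. The at most $2KN$ arguments in layer $l$ are then fixed polynomials of degree at most $L$. If $l$ is the output layer, the same holds for the $K$ differences. Each layer therefore multiplies the number of possibilities by at most $2(4eKNL/M)^M$. With $X=K/(ML)$, Step~2 and \eqref{eq:many} give
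\[
X\lesssim\log_2(2N)+\ln(1+X).
\]
Hence $K\lesssim ML\log_2(2N)$.

\textbf{Step 5 (Proof of (iii)):} Take a normalized network and round each weight toward zero to a multiple of $\delta>0$. For an input in $\Omega$, let $z_l$ and $\tilde z_l$ be the outputs of layer $l$ before and after rounding, with $z_0=\tilde z_0$ the input. Put
\[
G_l=(1+d)\prod_{i=1}^l(1+N_i),\qquad D_l=\sum_{i=0}^l\norm{z_i-\tilde z_i}_{\ell^1}.
\]
By induction, $1+\sum_{i=0}^l\norm{z_i}_{\ell^1}\le G_l$. Each neuron of layer $l$ changes by at most $D_{l-1}+\delta G_{l-1}$. So $D_l\le(1+N_l)D_{l-1}+\delta G_l$, which gives $D_l\le l\delta G_l$. By the inequality of arithmetic and geometric means, $G_l\le(1+d)(1+N/L)^L$. The realization therefore changes by at most
\[
\delta L(1+d)(2N/L)^L .
\]
Choose $\delta$ so that this equals $\mu/8$, and let $\mathcal G$ consist of the realizations of all rounded networks within the budget. Each architecture contributes at most $(1+2/\delta)^M$ of them. Since $\mu=c_0K^{-n/d}$ and $\ln K\le\ln(K/M)+2\ln N$, we conclude from Step~2, \eqref{eq:LN}, and \eqref{eq:many} that
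\[
K/M\lesssim L\log_2(2N/L)+\ln(K/M).
\]
Hence $K\lesssim ML\log_2(2N/L)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.

\bibitem{BHLM} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}, 20, 2019.

\bibitem{BMM} P.~L. Bartlett, V.~Maiorov, and R.~Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Comput.}, 10, 1998.

\bibitem{DP} R.~A. DeVore and V.~A. Popov. Interpolation of Besov spaces. \emph{Trans. Amer. Math. Soc.}, 305:397--414, 1988.

\bibitem{EPGB} D.~Elbr\"achter, D.~Perekrestenko, P.~Grohs, and H.~B\"olcskei. Deep neural network approximation theory. \emph{IEEE Trans. Inform. Theory}, 67, 2021.

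\bibitem{GJ} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Mach. Learn.}, 18, 1995.

\bibitem{GKP} I.~G\"uhring, G.~Kutyniok, and P.~Petersen. Error bounds for approximations with deep ReLU neural networks in $W^{s,p}$ norms. arXiv:1902.07896, 2019.

\bibitem{HY} S.~Hon and H.~Yang. Simultaneous neural network approximation for smooth functions. \emph{Neural Netw.}, 154, 2022.

\bibitem{Huang} G.-B. Huang. Learning capability and storage capacity of two-hidden-layer feedforward networks. \emph{IEEE Trans. Neural Netw.}, 14, 2003.

\bibitem{LSYZ} J.~Lu, Z.~Shen, H.~Yang, and S.~Zhang. Deep network approximation for smooth functions. \emph{SIAM J. Math. Anal.}, 53, 2021.

\bibitem{Nagler} T.~Nagler. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.

\bibitem{SZ} C.~Schwab and J.~Zech. Deep learning in high dimension: Neural network expression rates for generalized polynomial chaos expansions in UQ. \emph{Anal. Appl.}, 17, 2019.

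\bibitem{SYZ} Z.~Shen, H.~Yang, and S.~Zhang. Deep network approximation characterized by number of neurons. \emph{Commun. Comput. Phys.}, 28, 2020.

\bibitem{Siegel} J.~W. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. \emph{J. Mach. Learn. Res.}, 24, 2023. arXiv:2211.14400.

\bibitem{SS} H.~T. Siegelmann and E.~D. Sontag. On the computational power of neural nets. \emph{J. Comput. System Sci.}, 50, 1995.

\bibitem{Suzuki} T.~Suzuki. Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: optimal rate and curse of dimensionality. In \emph{ICLR}, 2019.

\bibitem{Telgarsky} M.~Telgarsky. Benefits of depth in neural networks. In \emph{COLT}, 2016.

\bibitem{YYX} Yahong Yang, H.~Yang, and Y.~Xiang. Nearly optimal VC-dimension and pseudo-dimension bounds for deep neural network derivatives. In \emph{NeurIPS}, 2023.

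\bibitem{Yang} Yunfei Yang. On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. arXiv:2409.00901, 2024.

\bibitem{Y17} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Netw.}, 94:103--114, 2017.

\bibitem{Y18} D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In \emph{COLT}, 2018.

\bibitem{YZ} D.~Yarotsky and A.~Zhevnerchuk. The phase diagram of approximation rates for deep neural networks. In \emph{NeurIPS}, 2020.

\bibitem{YSJ} C.~Yun, S.~Sra, and A.~Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. In \emph{NeurIPS}, 2019.

\end{thebibliography}

\end{document}
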